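\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{Rem}{Remark}[section]
\newtheorem{Exa}{Example}[section]
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Hidden Markov Mixture Autoregressive Models:\\
A Short Proof of Moment Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Alizadeh and Rezakhah on the limiting
second moment of a first order hidden Markov mixture autoregressive process.
One scalar inequality, obtained by restarting the process from zero, shows
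that the limit exists and bounds the contribution of the intercepts. The
contribution of the noise is a special case of the formula for the limiting
mean. The proof needs no stationary solution, no infinite series and no cross
moments. It uses fewer hypotheses than the original and gives a smaller bound,
which is attained. We also recover the limit of the mean and the convergence
in distribution to a square integrable variable.
\end{abstract}

\section{Introduction}

Many time series alternate between a few regimes, each of which is well
described by a linear autoregression. In the mixture autoregressive model of
Wong and Li \cite{WL} the regime is drawn afresh at each time, while in Markov
switching models, as in Hamilton \cite{Hamilton}, it follows an unobserved
Markov chain. Some regimes may be explosive, so the long run behavior of the
moments cannot be read from the regimes separately.

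Alizadeh and Rezakhah \cite{AR} studied this question for their Hidden Markov
Mixture Autoregressive (HM-MAR) model of order one, started from a value that
need not have the stationary law. Their main stability result, Theorem 3.2 of
\cite{AR}, gives an explicit finite upper bound for the limit of the second
moment. It is accompanied by a formula for the limit of the mean and by a
statement on the limit of the process itself. Their proof expands the process
into sums of random products, treats these in five lemmas, and then estimates
the terms of the expanded square.

Two shorter approaches are known. The first extends the inputs to negative
times and writes the stationary solution as the infinite series of Brandt
\cite{Brandt}. Its second moments were studied by Yao \cite{Yao} and by Francq
and Zako\"{\i}an \cite{FZ}; see also Timmermann \cite{Timmermann} and Basak and
Lu \cite{BL}. To reach the theorem in this way, one proves that the series
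converges in mean square, estimates its second moment, and compares it with
the given process. The second approach comes from Markov jump linear systems,
see Costa, Fragoso and Marques \cite{CFM}. One squares the recursion and
obtains a linear system for the second moments within each regime, which the
intercepts couple to the system for the first moments. One then passes to the
limit in the coupled system, and the bound still has to be extracted from the
resulting matrix formula. Recently Tai \cite{Tai} used the series and the
moment equations to characterize square integrability of the stationary law in
vector models without intercepts.

In this paper we avoid both the series and the coupled system. If the process
is restarted from zero $n$ steps before it is observed, the result has a law
that depends only on $n$, and the error is geometrically small in $n$. Taking
$n=1$ gives an upper bound, and letting $n$ grow gives the existence of the
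limit. Moreover, the conditional mean and the conditional variance given the
hidden chain are themselves HM-MAR processes without noise. The theorem
follows by applying the upper bound to the first and the formula for the mean
to the second.

The ingredients have earlier sources. Our computation of the mean is the usual
first moment recursion \cite{CFM,FZ}, and the one step estimate
\eqref{onestep} is the conditioning argument of \cite[(21)]{AR}. Comparing two
solutions driven by the same inputs is standard \cite{Brandt,DF,BL}, and the
order in which we take limits is that of Fekete's subadditive lemma
\cite{Fekete}. Conditioning on the regime path is used by Guyon, Iovleff and
Yao \cite{GIY} and by Fiorentini, Planas and Rossi \cite{FPR}. Our
contribution is the short proof assembled from these ideas. No result of these
papers is assumed.

Section \ref{SecModel} fixes the model, and Section \ref{SecProp} contains the
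proofs, with the theorems numbered as in \cite{AR}. Section \ref{SecEx} gives
examples that delimit the statements, and Section \ref{SecSum} is a summary.

\section{Hidden Markov Mixture Autoregressive Model}\label{SecModel}

The HM-MAR($K,1$) process is given by
\begin{equation}\label{model}
  Y_t=a_{0,Z_t}+a_{1,Z_t}Y_{t-1}+\sigma_{Z_t}\varepsilon_t,\qquad t\ge1,
\end{equation}
where $a_{0,j}$, $a_{1,j}$ and $\sigma_j$, $j=1,\dots,K$, are real numbers,
possibly zero. The following conditions are in force throughout.
\begin{enumerate}
\item[i.] $\{Z_t\}_{t\ge1}$ is a Markov chain on $\{1,\dots,K\}$ with
transition matrix $P=(\pi_{i,j})$, started from an invariant probability
vector $\bmu$.
\item[ii.] $\{\varepsilon_t\}_{t\ge1}$ is IID with mean $0$ and variance $1$,
and is independent of $\{Z_t\}$.
\item[iii.] $E[Y_0^2]<\infty$, and with
$\mathcal G_t=\sigma\{Y_0,Z_s,\varepsilon_s:1\le s\le t\}$,
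\begin{equation}\label{markov}
  P(Z_{t+1}=j\mid\mathcal G_t)=\pi_{Z_t,j},\qquad t\ge1.
\end{equation}
\end{enumerate}
Relation \eqref{markov} is the hidden Markov property: given the current
regime, the past carries no further information on the next one. It is part of
the model of \cite{AR}, where it is used in the proofs of Remark 3.1 and
Lemma 3.5. It allows $Y_0$ to depend on $Z_1$. In \cite{AR} the noise is also
Gaussian and the chain is ergodic, but we need neither property.

We write $\bphi_i=\diag(a_{i,1},\dots,a_{i,K})$ for $i=0,1$,
$\bsig=\diag(\sigma_1,\dots,\sigma_K)$, $\one=(1,\dots,1)'$ and
$\|X\|=(E[X^2])^{1/2}$. The sequence $\{(Z_t,\varepsilon_t)\}$ is stationary by
i and ii. Each $Y_t$ is $\mathcal G_t$-measurable, and $\|Y_t\|<\infty$ because
the coefficients are bounded.

\section{Statistical Properties of the Model}\label{SecProp}

We first describe the conditional moments given the hidden chain. We then
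treat in turn the limits of the mean, of the second moment and of the
distribution.

\subsection{Conditional Moments}

Let $M_t$ and $V_t$ be the conditional mean and variance of $Y_t$ given the
whole chain $\{Z_s\}_{s\ge1}$, so that
\begin{equation}\label{split}
  E[Y_t^2]=E[M_t^2]+E[V_t].
\end{equation}
Suppose that $Y_0=0$. Given the chain, the coefficients in \eqref{model} are
constants, and $\varepsilon_t$ has mean $0$ and variance $1$ and is independent
of $Y_{t-1}$. Hence $M_0=V_0=0$ and
\begin{equation}\label{MV}
  M_t=a_{0,Z_t}+a_{1,Z_t}M_{t-1},\qquad
  V_t=\sigma_{Z_t}^2+a_{1,Z_t}^2V_{t-1}.
\end{equation}
Both processes are instances of \eqref{model}. In place of
$(\bphi_0,\bphi_1,\bsig)$, their parameters are $(\bphi_0,\bphi_1,0)$ and
$(\bsig^2,\bphi_1^2,0)$ respectively.

\subsection{Stability}

\begin{Theo}\label{ThMean}
Let $\{Y_t\}$ follow the HM-MAR($K,1$) model \eqref{model}. If the spectral
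radius of $P\bphi_1$ is less than one, then
\[
  \lim_{t\to\infty}E[Y_t]=\bmu'\bphi_0(I-P\bphi_1)^{-1}\one .
\]
\end{Theo}

\begin{proof}
Let $m_t$ be the row vector with entries $E[Y_t1_{\{Z_t=j\}}]$. Multiplying
\eqref{model} at time $t+1$ by $1_{\{Z_{t+1}=j\}}$ and taking expectations, we
get from i, ii and \eqref{markov}
\[
  m_{t+1}=\bmu'\bphi_0+m_tP\bphi_1,\qquad t\ge1.
\]
This recursion has the fixed point $m=\bmu'\bphi_0(I-P\bphi_1)^{-1}$. Thus
$m_t-m=(m_1-m)(P\bphi_1)^{t-1}\to0$, and $E[Y_t]=m_t\one\to m\one$.
\end{proof}

\begin{Def}
Let $\lambda=\max_i\sum_j\pi_{i,j}a_{1,j}^2$, the largest row sum of
$P\bphi_1^2$. This is the constant of \cite[Definition 3.1]{AR}.
\end{Def}

\begin{Lem}\label{LemRestart}
If $\lambda<1$, then $\lim_{t\to\infty}\|Y_t\|$ exists, does not depend on
$Y_0$, and is at most
$\|a_{0,Z_1}+\sigma_{Z_1}\varepsilon_1\|/(1-\lambda^{1/2})$.
\end{Lem}

\begin{proof}
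If $t\ge1$ and $X$ is square integrable and $\mathcal G_t$-measurable, then
\eqref{markov} gives
\begin{equation}\label{onestep}
  E[a_{1,Z_{t+1}}^2X^2]=E\Big[X^2\sum_j\pi_{Z_t,j}a_{1,j}^2\Big]
  \le\lambda E[X^2].
\end{equation}
Let $S_{t,n}$ be the value that \eqref{model} produces at time $t+n$ when $Y_t$
is replaced by $0$. It is a fixed function of
$(Z_s,\varepsilon_s)_{t<s\le t+n}$, so its law, and its norm $s_n$, depend
neither on $t$ nor on $Y_0$. Since
$Y_{t+n}-S_{t,n}=a_{1,Z_{t+n}}\cdots a_{1,Z_{t+1}}Y_t$, applying
\eqref{onestep} $n$ times gives
\begin{equation}\label{restart}
  \big|\,\|Y_{t+n}\|-s_n\big|\le\|Y_{t+n}-S_{t,n}\|\le\lambda^{n/2}\|Y_t\|,
  \qquad t,n\ge1.
\end{equation}
For $n=1$ we get $\|Y_{t+1}\|\le s_1+\lambda^{1/2}\|Y_t\|$. Hence
$L=\limsup_t\|Y_t\|$ is at most $s_1/(1-\lambda^{1/2})$, which is the stated
bound. Now let $x$ be any limit point of the bounded sequence $\|Y_t\|$. By
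\eqref{restart}, $|x-s_n|\le\lambda^{n/2}L$ for every $n$, so $x=\lim_n s_n$.
The limit point is therefore unique and does not depend on $Y_0$.
\end{proof}

\begin{Theo}\label{ThSecond}
Let $\{Y_t\}$ follow the HM-MAR($K,1$) model \eqref{model} with $\lambda<1$.
Then $E[Y_t^2]$ converges to a finite limit, and
\begin{equation}\label{bound}
  \lim_{t\to\infty}E[Y_t^2]\le
  \frac{\bmu'\bphi_0^2\one}{(1-\lambda^{1/2})^2}
  +\bmu'\bsig^2(I-P\bphi_1^2)^{-1}\one .
\end{equation}
\end{Theo}

\begin{proof}
By Lemma \ref{LemRestart} the limit exists and we may take $Y_0=0$, so that
\eqref{MV} holds. The same lemma, applied to $\{M_t\}$, gives
$\lim E[M_t^2]\le\bmu'\bphi_0^2\one/(1-\lambda^{1/2})^2$. The spectral radius
of the nonnegative matrix $P\bphi_1^2$ is at most its largest row sum
$\lambda$, so Theorem \ref{ThMean}, applied to $\{V_t\}$, gives
$\lim E[V_t]=\bmu'\bsig^2(I-P\bphi_1^2)^{-1}\one$. Now use \eqref{split}.
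\end{proof}

\begin{Rem}
Theorem 3.2 of \cite{AR} asserts that
\begin{equation}\label{ARbound}
  \lim_{t\to\infty}E[Y_t^2]\le
  2\Big(\frac{1+\bmu'\bphi_0^2\one}{1-\lambda^{1/2}}\Big)^2
  +\bmu'\bsig^2(I-P\bphi_1^2)^{-1}\one .
\end{equation}
Besides $\lambda<1$, it assumes that $Y_0$ has a moment of order $2+\epsilon$
and that $P\bphi_1$ and $P\bphi_1^2$ have spectral radius less than one. Since
$8c\le2(1+c)^2$ for all $c$, the first term of \eqref{bound} is at most one
eighth of the first term of \eqref{ARbound}, so that theorem follows in full.

The condition on $P\bphi_1$ is automatic, because
$\sum_j\pi_{i,j}|a_{1,j}|\le\lambda^{1/2}$ by the Cauchy--Schwarz inequality.
Thus $\lambda<1$ also suffices for Theorem \ref{ThMean}, and
\[
  \lim_{t\to\infty}\Var(Y_t)\le
  \frac{\bmu'\bphi_0^2\one}{(1-\lambda^{1/2})^2}
  +\bmu'\bsig^2(I-P\bphi_1^2)^{-1}\one
  -\big(\bmu'\bphi_0(I-P\bphi_1)^{-1}\one\big)^2 .
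\]
\end{Rem}

This completes the proof of the main theorem. Its companion, Theorem 3.3 of
\cite{AR}, states that $E[\lim_t Y_t^2]$ exists and is finite. The proof there
takes the limit almost surely, and in that sense the statement is false
(Example \ref{ExAS}). For the limit in distribution it is true, and it follows
from the same inequality \eqref{restart}.

\begin{Theo}\label{ThLaw}
Let $\{Y_t\}$ follow the HM-MAR($K,1$) model \eqref{model} with $\lambda<1$.
Then $Y_t$ converges in distribution to a random variable $Y$, and
$E[Y^2]=\lim_{t\to\infty}E[Y_t^2]<\infty$.
\end{Theo}

\begin{proof}
Put $\delta_n=\lambda^{n/2}\sup_t\|Y_t\|$, which tends to $0$. As $S_{t,n}$ has
the law of $S_{0,n}$, inequality \eqref{restart} gives
\[
  \big|E[e^{iuY_{t+n}}]-E[e^{iuS_{0,n}}]\big|\le|u|\,\delta_n,
  \qquad t,n\ge1,\quad u\in\mathbb R.
\]
So the characteristic functions of the $Y_t$ are uniformly Cauchy on bounded
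intervals and have a continuous limit. By L\'evy's continuity theorem, $Y_t$
converges in distribution to some $Y$. For $R>0$ the function
$f_R(y)=\min(|y|,R)$ is bounded and $1$-Lipschitz, so \eqref{restart} also
gives
\[
  \big|\,\|f_R(Y_{t+n})\|-\|f_R(S_{0,n})\|\,\big|\le\delta_n .
\]
Let $t\to\infty$, and then let $R\to\infty$ by monotone convergence. We obtain
$\big|\,\|Y\|-s_n\big|\le\delta_n$, whence $\|Y\|=\lim_ns_n=\lim_t\|Y_t\|$.
\end{proof}

\section{Examples}\label{SecEx}

In the following examples the noise is standard normal.

\begin{Exa}
The bound \eqref{bound} is attained for every value of $\lambda\in[0,1)$. Let
$a_{0,j}=b$ and $a_{1,j}=a\in[0,1)$ for all $j$, with $P$ and $\bsig$
arbitrary. Then $\lambda=a^2$ and $E[M_t^2]\to b^2/(1-a)^2$, which is the first
term of \eqref{bound}. The second term is always the exact limit of $E[V_t]$.
\end{Exa}

\begin{Exa}\label{ExAS}
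The convergence in Theorem \ref{ThLaw} cannot be made almost sure. Let $K=1$,
$a_{0,1}=a_{1,1}=0$, $\sigma_1=1$ and $Y_0=0$. All hypotheses of
\cite[Theorem 3.3]{AR} hold. But $Y_t^2=\varepsilon_t^2$ is a nondegenerate IID
sequence, so it does not converge even in probability.
\end{Exa}

\begin{Exa}
Neither \eqref{bound} nor \eqref{ARbound} holds without the hidden Markov
property \eqref{markov}. Let the $Z_t$ be IID on $\{1,2\}$ with
$P(Z_t=1)=1/8$, and let $\bphi_0=0$, $\bphi_1=\diag(2,0)$ and $\bsig=I$. Then
$\lambda=1/2$. Let $N$ be the length of the initial run of the chain in state
$1$, so that $P(N\ge t)=8^{-t}$, and put $Y_0=2^N$. This variable has all
moments of order less than $3$, but it anticipates the chain. On $\{N\ge t\}$
we have $M_t=2^tY_0\ge4^t$, so \eqref{split} gives
$E[Y_t^2]\ge16^t8^{-t}=2^t$.
\end{Exa}

\section{Summary and discussions}\label{SecSum}

The second order stability of the HM-MAR($K,1$) process rests on one linear
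recursion for first moments and one restart inequality. The recursion gives
the limit of the mean and, when applied to the conditional variance, the noise
term of the bound. The inequality gives the intercept term, the existence of
the limit, its independence of the initial value, and the limit law.
Normality, ergodicity and moments of order above two play no part.

The longer methods recalled in the introduction remain useful for other
purposes. The series constructs the stationary process itself, and the coupled
moment equations give the limiting second moment in closed form. The theorem
of Alizadeh and Rezakhah requires neither.

\end{document}
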